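# A Tight Approximation Threshold for Housing Markets with Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well equilibrium can be approximated in a housing market whose only income effect is a limit on cash. Each agent owns a house, has quasilinear utility, and can spend at most her cash plus the proceeds of her sale. Scale valuations so that no agent values any house more than 1 above her own (losses may be larger). Suppose every agent has positive cash of at least $b$, where $0\le b<1$. We prove that finding a quasi-equilibrium with additive utility error $\varepsilon$ is PPAD-complete for every fixed $\varepsilon<(1-b)/2$, whereas one run of the Hungarian algorithm achieves error $(1-b)/2$. The hard markets are given explicitly, with a constant number of distinct valuations and two arbitrarily close levels of cash. We also prove that, when all agents have the same cash $b$, finding a weak core allocation is PPAD-complete for every fixed $0<b<1$. The remaining cases are the classical ones, solved by Top Trading Cycles ($b=0$) and the Hungarian algorithm ($b\ge1$).

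## 1 Introduction

Two classical algorithms clear markets in which each agent owns one house and wants one house. If nobody has money, Top Trading Cycles finds a weak core allocation [Shapley and Scarf, 1974]. If utilities are quasilinear and everybody has enough money, the Hungarian algorithm finds a competitive equilibrium [Shapley and Shubik, 1971]. Lock, Qiu and Teytelboym [2024] showed that equilibrium computation is PPAD-complete in the much more general model of Gale [1984]. Their hard instances encode a Sperner coloring in the agents' preference sets and ask for exponentially accurate prices. This leaves open how close to the two classical markets hardness begins, and how coarse an approximation it rules out.

In this paper, we answer both questions for a model that interpolates between those markets. Utilities are quasilinear, but each agent has a limited amount of cash. Money is measured so that moving house raises an agent's valuation by at most 1. Since competitive equilibria need not exist with hard budgets, we use *quasi-equilibria*, in which an agent may be denied a house that costs exactly her whole wealth. An $\varepsilon$-quasi-equilibrium clears the market and respects all budgets exactly, but lets each agent forgo $\varepsilon$ in utility.

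| Cash of each agent | Solution concept | Polynomial time | PPAD-complete |
|---|---|---|---|
| positive and at least $b$, for $0\le b<1$ | $\varepsilon$-quasi-equilibrium | $\varepsilon\ge\frac{1-b}{2}$ | $0\le\varepsilon<\frac{1-b}{2}$ |
| exactly $b$ | weak core | $b=0$ or $b\ge1$ (classical) | $0<b<1$ |

*Table 1: Our results. The rational parameters $b$ and $\varepsilon$ are fixed, and the number of agents is part of the input.*

The threshold has a simple explanation. When an agent's house rises in price, she may become able to afford her first choice and stop demanding her second. This lets a market compute a negation. For the effect to survive an error of $\varepsilon$, her first choice must beat her second by more than $\varepsilon$, and her second must beat her own house by more than $\varepsilon$. A house that exhausts her cash gives her a gain of at most $1-b$, so we need $2\varepsilon<1-b$.

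The difficulty is to show that this condition suffices. Near the threshold, utilities say very little about prices. Even identical houses can differ in price by $\varepsilon$, which is far more than the margin $(1-b)/2-\varepsilon$ available for computation. We therefore control prices through budgets and counting. We first reduce PureCircuit to a counting problem, ContestNetwork. We then place many copies of the network along a chain, in which the price of each copy's fallback houses caps the wealth of the next copy's buyers. A telescoping argument shows that in some copy all buyers pay almost the same price, and that copy computes correctly.

Our work connects to three lines of research. The first concerns exchange with money. Quinzii [1984] proved that the weak core is nonempty. Manjunath and Tamura [2026] identified it with the quasi-equilibrium allocations when cash is positive, and showed that quasilinear markets have competitive equilibria for generic cash endowments. They leave the computation of core allocations open (their Section 7.3). We settle this for the weak core under quasilinear utilities. Our lower bound also extends to continuous utilities that increase in money and have no externalities, a case raised by Lock, Qiu and Teytelboym.

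The second concerns two-sided assignment markets with budgets. There, stable outcomes can be found efficiently [Aggarwal et al., 2009], although maximizing welfare among them is NP-hard [Batziou et al., 2022]. Buyers in those markets have fixed wealth. Our reduction relies on the dependence of an agent's wealth on the price of her house.

The third concerns inapproximability in PPAD. Deligkas et al. [2022] introduced PureCircuit and obtained tight thresholds for two-action polymatrix games and threshold games. Deligkas et al. [2024] used it to prove constant inapproximability for Fisher markets. We borrow their idea of building many copies of a circuit so that one of them faces a usable reference price. In our setting the price must also be made nearly uniform across the houses of that copy, which is the purpose of the chain.

**Organization.** Section 2 defines the market, states the results and gives the algorithm. Section 3 reduces PureCircuit to ContestNetwork. Section 4 proves the lower bounds, and Section 5 proves membership in PPAD. Section 6 concludes.

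**The class PPAD.** PPAD consists of the total search problems that reduce in polynomial time to EndOfLine [Papadimitriou, 1994]. We use one standard membership result [Etessami and Yannakakis, 2010]. Suppose an instance specifies a rational $\tau>0$ and a map $F$ from a rational box to itself. If $F$ is computable in polynomial time and has a Lipschitz constant of polynomial bit length, then finding $p$ with $\|F(p)-p\|_\infty\le\tau$ is in PPAD.

**Notation.** We write $[n]=\{1,\dots,n\}$. For a vector $p$ and a set of indices $S$, we write $\min_S p$ for $\min_{j\in S}p_j$. All inputs and fixed parameters are rational.

## 2 The housing market with budgets

### 2.1 The market

There are $n$ agents. Agent $i$ owns house $i$, has cash $b_i>0$, and values house $j$ at $v_{ij}$. By shifting each agent's valuations and choosing a common unit of money, we assume
$$v_{ii}=0\quad\text{and}\quad v_{ij}\le1\qquad\text{for all } i,j\in[n].$$
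Valuations may be negative. At prices $p\in\mathbb R^n$, the *gain* of agent $i$ from house $j$ is
$$u_{ij}(p)=v_{ij}-(p_j-p_i).$$
House $j$ is *within budget* for $i$ if $p_j-p_i<b_i$. An agent's own house is always within budget.

**Definition 2.1.** Prices $p$ and a permutation $\pi$ of $[n]$ form an *$\varepsilon$-quasi-equilibrium* if, for every agent $i$,

1. $p_{\pi(i)}-p_i\le b_i$, and
2. $u_{i\pi(i)}(p)\ge u_{ij}(p)-\varepsilon$ for every house $j$ within her budget.

In an $\varepsilon$-quasi-equilibrium *with overdraft $\eta$*, the first condition is relaxed to $p_{\pi(i)}-p_i\le b_i+\eta$.

A competitive equilibrium is a $0$-quasi-equilibrium in which the second condition also covers houses with $p_j-p_i=b_i$.

> **BudgetHousing**
>
> **Input:** Valuations $(v_{ij})$, cash endowments $(b_i)$, and $\varepsilon\ge0$.
>
> **Output:** An $\varepsilon$-quasi-equilibrium.

We write $(b,\varepsilon)$-BudgetHousing for the problem in which $\varepsilon$ is fixed and every $b_i\ge b$.

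**Theorem 2.2.** *Fix $b\in[0,1)$ and $\varepsilon\ge0$. Then $(b,\varepsilon)$-BudgetHousing is solvable in polynomial time if $\varepsilon\ge(1-b)/2$, and is PPAD-complete otherwise.*

### 2.2 The weak core

An *allocation* consists of a permutation $\pi$ and money holdings $m_i\ge0$ with $\sum_i m_i\le\sum_i b_i$. It gives agent $i$ utility $v_{i\pi(i)}+m_i$. It lies in the *weak core* if no coalition can make all its members strictly better off using their own houses and cash. In our notation, Theorem 1 of Manjunath and Tamura [2026] gives the following.

**Theorem 2.3** (Manjunath and Tamura). *If all $b_i>0$, then $(\pi,m)$ is in the weak core if and only if there is a $0$-quasi-equilibrium $(p,\pi)$ with $m_i=b_i+p_i-p_{\pi(i)}$ for all $i$.*

Given a weak core allocation, such prices are the solutions of the linear system
$$p_{\pi(i)}-p_i=b_i-m_i,\qquad p_j-p_i\ge\min\{b_i,\ v_{ij}-v_{i\pi(i)}+b_i-m_i\}\qquad(i,j\in[n]).$$
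Finding a weak core allocation is therefore polynomial-time equivalent to finding a $0$-quasi-equilibrium. In the next theorem we also allow markets with no cash.

**Theorem 2.4.** *Fix $b\ge0$ and suppose every agent has cash $b$. Finding a weak core allocation takes polynomial time if $b=0$ or $b\ge1$, and is PPAD-complete if $0<b<1$.*

### 2.3 The approximation algorithm

The algorithm charges a fixed cost for moving and then caps each valuation at the agent's cash.

**Proposition 2.5.** *If $b\in[0,1]$ and every $b_i\ge b$, then a $\frac{1-b}{2}$-quasi-equilibrium can be found in polynomial time.*

*Proof.* Let $c=(1-b)/2$. Define $\hat v_{ii}=0$ and $\hat v_{ij}=\min\{v_{ij}-c,\ b_i\}$ for $j\ne i$. The Hungarian algorithm returns a permutation $\pi$ and dual prices $p$ such that
$$\hat v_{i\pi(i)}-p_{\pi(i)}\ge\hat v_{ij}-p_j\qquad\text{for all }i,j.$$
Taking $j=i$ gives $p_{\pi(i)}-p_i\le\hat v_{i\pi(i)}\le b_i$, so all budgets are respected.

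Suppose that $\pi(i)=i$ and that $j\ne i$ is within budget. Then $\hat v_{ij}\le p_j-p_i<b_i$. Hence $\hat v_{ij}=v_{ij}-c$, and $u_{ij}(p)\le c$.

Suppose instead that $\pi(i)\ne i$. Then $\hat v_{i\pi(i)}\le v_{i\pi(i)}-c$. Since $b_i+2c\ge1$, we also have $v_{ij}\le\hat v_{ij}+2c$ for every $j$. Therefore
$$v_{ij}-p_j\le\hat v_{i\pi(i)}-p_{\pi(i)}+2c\le v_{i\pi(i)}-p_{\pi(i)}+c.\qquad\square$$

## 3 The reduction from PureCircuit to ContestNetwork

### 3.1 The two problems

> **PureCircuit**
>
> **Input:** A set of nodes and a set of NOR and PURIFY gates. Each gate involves three distinct nodes, and each node is an output of exactly one gate.
>
> **Output:** A value $x[u]\in\{0,1,\bot\}$ for each node $u$, satisfying all gates:
>
> - NOR with inputs $u,v$ and output $w$: if both inputs are $0$, then $x[w]=1$. If either input is $1$, then $x[w]=0$.
> - PURIFY with input $u$ and outputs $v,w$: at least one output lies in $\{0,1\}$. If $x[u]\in\{0,1\}$, then $x[v]=x[w]=x[u]$.

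**Theorem 3.1** (Deligkas et al. [2022], Theorem 2.1). *PureCircuit is PPAD-complete.*

We may assume that each node is an input of at most one gate. Otherwise, attach a tree of PURIFY gates to the node and feed each gate from a different leaf. The tree copies values in $\{0,1\}$, so every solution of the new instance restricts to a solution of the old one.

A *contest network* is a directed multigraph without loops. Its vertices are *contests*, and each contest $e$ has a *capacity* $K_e\in\{2,\dots,15\}$. Its arcs are *wires*, each either positive or negative. Every contest has at least one incoming wire and at most one outgoing wire of each sign.

A *state* assigns an integer $k_e\in\{0,\dots,K_e\}$ to every contest. The *strength* of a wire $\omega$ leaving $e$ is then
$$d_\omega=\begin{cases}k_e-1&\text{if $\omega$ is positive},\\ K_e-k_e-1&\text{if $\omega$ is negative}.\end{cases}$$
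A wire of strength $-1$ is *silent*.

> **ContestNetwork**
>
> **Input:** A contest network.
>
> **Output:** A state in which every contest $e$ satisfies:
>
> (C1) If all wires entering $e$ are silent, then $k_e=0$.
>
> (C2) If $\sum_{\omega\text{ entering }e}\max\{d_\omega,0\}\ge K_e$, then $k_e=K_e$.

### 3.2 The reduction

Each wire loses one unit of strength. We make up for this by duplicating a signal and merging the copies.

**Theorem 3.2.** *PureCircuit reduces to ContestNetwork in polynomial time.*

*Proof.* Say that a contest $e$ has *bit* $0$ if $k_e=0$ and bit $1$ if $k_e=K_e$. In both cases we call it *decided*. A wire leaving a decided contest $e$ is either silent or has strength $K_e-1$. Suppose it is the only wire entering a contest of capacity at most $K_e-1$. By (C1) and (C2), that contest is decided too. It has the same bit as $e$ if the wire is positive, and the opposite bit otherwise.

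For each node $u$, build a binary tree of contests with a root of capacity 7, two children of capacity 6, and four leaves of capacity 5. Each internal contest sends a positive wire to one child and a negative wire to the other.

We read off $x[u]$ from the root. If the root is undecided, set $x[u]=\bot$. Otherwise, $x[u]$ is the root's bit if $u$ is the first output of a PURIFY gate, and the opposite bit for all other nodes.

If $x[u]\ne\bot$, every leaf is decided, and whether its bit equals $x[u]$ depends only on the construction. So we can give each leaf one outgoing wire that has strength 4 when $x[u]=1$ and is silent when $x[u]=0$. These are the four *output wires* of $u$. We omit them if $u$ is not an input of any gate.

For a NOR gate, lead the output wires of both inputs into the root of the output $w$. If both inputs are $0$, this root has bit $0$, so $x[w]=1$. If either input is $1$, its wires contribute strength $16\ge7$, so $x[w]=0$.

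For a PURIFY gate with input $u$ and outputs $v,w$, lead the output wires of $u$ into a new contest $e$ of capacity 15. Its positive wire enters the root of $v$, and its negative wire enters the root of $w$. If $x[u]\in\{0,1\}$, then $e$ has bit $x[u]$ because $16\ge15$, and so $x[v]=x[w]=x[u]$. In every state, the strengths of the two wires leaving $e$ sum to 13. One of them is therefore at least 7, and the root it enters is decided. $\square$

## 4 PPAD-hardness of BudgetHousing

Throughout this section, $b\in(0,1)$, $\varepsilon\ge0$ and $\eta>0$ are constants satisfying
$$c:=\frac{1-b}{2},\qquad\gamma:=c-\varepsilon>0,\qquad10\eta\le\min\{b,\gamma\}.$$
We first describe how valuations are specified and how a network is represented by houses. We then build two markets: a simple one with equal cash, and one that reaches the threshold.

### 4.1 Ranked lists

Each house $j$ has a *nominal price* $\ell_j\in[0,\Lambda]$, for a constant $\Lambda\ge1$. Put $C=\Lambda+2$. Each agent $i$ *lists* some houses and gives each a *rank* $\rho_{ij}\in\{0,1,2\}$, where higher is better. She always lists her own house, with rank 0. For a constant $M>C$, her valuations are
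$$v_{ij}=\begin{cases}c\rho_{ij}+\ell_j-\ell_i&\text{if $i$ lists $j$},\\-M&\text{otherwise}.\end{cases}$$
In both markets, $\ell_j-\ell_i\le b\le b_i$ whenever $i$ lists $j$. Hence $v_{ij}\le2c+b=1$, and the *slack*
$$s_{ij}=b_i-(\ell_j-\ell_i)$$
is nonnegative.

Fix an $\varepsilon$-quasi-equilibrium $(p,\pi)$ with overdraft $\eta$, shifted so that the lowest price is $0$. Agent $i$ *holds* house $\pi(i)$. She *stays* if it is her own house, and *strays* if she does not list it.

Define the *adjusted prices* $q=p-\ell$. For a listed house $j$, the gain of agent $i$ is $c\rho_{ij}-(q_j-q_i)$. The house is within budget exactly when $q_j<q_i+s_{ij}$, and she can hold it only if
$$q_j\le q_i+s_{ij}+\eta.\tag{1}$$

**Lemma 4.1.** *Suppose agent $i$ holds $g$ and lists $j$.*

*(a) We have $p_g\le p_j+C$.*

*(b) If $i$ strays, then $p_g\le1$ and $p_j\ge M-C$.*

*(c) If $i$ does not stray and $\rho_{ij}>\rho_{ig}$, then $q_j\ge\min\{q_i+s_{ij},\ q_g+\gamma\}$.*

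*Proof.* For every house $h$, Definition 2.1 gives
$$p_g\le\begin{cases}p_h+v_{ig}-v_{ih}+\varepsilon&\text{if $h$ is within budget},\\p_h+\eta&\text{otherwise}.\end{cases}\tag{2}$$
Listed valuations lie in $[-\Lambda,1]$, so taking $h=j$ proves (a).

If $i$ strays, then $v_{ig}=-M$ is her lowest valuation. Taking a house $h$ of price $0$ gives $p_g\le1$. Since $p_g\ge0$, (2) also shows that every listed house within budget costs at least $M-C$. This includes her own house, and houses that are not within budget cost more than her own. This proves (b).

For (c), either $j$ is not within budget and $q_j\ge q_i+s_{ij}$, or comparing gains gives $q_j\ge q_g+c-\varepsilon$. $\square$

### 4.2 Districts

Fix a contest network. A *district* consists of the following houses:

- for each wire leaving a contest $e$, a set of $K_e-1$ *wire houses*;
- for each contest $e$, a set of $K_e$ *reference houses*;
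- for each contest $e$, as many *prizes* as there are houses on the wires entering $e$.

Let $X$ be the set of wire and reference houses, let $J$ be the set of prizes, and put $Z=|J|$.

The owners of the houses on wires entering $e$ are the *signal agents* of $e$. The owners of its reference houses are its *reference agents*. Together they are the *contestants* of $e$. Besides their own houses, they list the following:

| Contestant of $e$ | Rank 2 | Rank 1 |
|---|---|---|
| signal agent | prizes of $e$ | houses on the negative wire leaving $e$, if it exists |
| reference agent | prizes of $e$ | houses on the positive wire leaving $e$, if it exists |

A contestant *wins* if she holds a prize of her contest, and *loses* otherwise.

Every agent who is not a contestant will be a *buyer* or a *seller*, and the owners of prizes are sellers. Both of our markets have the following properties.

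- Buyers list no prizes. Sellers list no house in a district other than their own.
- For rank 2 houses, signal agents have slack $0$ and reference agents have slack $5\eta$. For rank 1 houses, all contestants have slack at least $b$.

We need three lemmas about districts. The first two bound the prices of prizes from below and above, and the third shows when a district solves the network.

**Lemma 4.2.** *Every prize $j$ satisfies $p_j\ge\min\{M-C,\ \min_Xp-C\}$. If no agent strays, then also $q_j\ge\min_Xq$.*

*Proof.* Each contest has more contestants than prizes, so some contestant who lists $j$ loses. If she strays, apply Lemma 4.1(b). Otherwise she both owns and holds a house in $X$, and parts (a) and (c) apply. $\square$

**Lemma 4.3.** *Suppose every buyer and seller holds a house of price at most $z$, where $z\ge1$ and $M>z+4C$. Then no contestant strays.*

*Proof.* Houses held by buyers, sellers or straying agents cost at most $z$. We apply Lemma 4.1(a) three times.

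If a reference agent does not stay, her house is held by a buyer or a straying agent. So she holds a house of price at most $z+C$. Consequently, any prize of $e$ not held by a signal agent of $e$ costs at most $z+C$.

If a signal agent of $e$ loses, such a prize exists, since $e$ has as many prizes as signal agents. So she holds a house of price at most $z+2C$. Consequently, any wire house not held by its owner costs at most $z+2C$.

A winning signal agent therefore holds a prize of price at most $z+3C$. Thus all prizes cost less than $M-C$. Every contestant lists a prize, so none strays, by Lemma 4.1(b). $\square$

**Lemma 4.4.** *Suppose no agent strays and no seller stays. Suppose also that, in some district and for some $f\in\mathbb R$,*
$$q_j\ge f\ \text{ for all }j\in X,\qquad q_j\le f+3\eta\ \text{ for all $j\in X$ held by buyers}.\tag{3}$$
*Let $k_e$ be the number of winning reference agents of $e$ in this district. Then $(k_e)$ solves ContestNetwork.*

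*Proof.* All prizes of $e$ are held by its contestants. So exactly $k_e$ signal agents and $K_e-k_e$ reference agents of $e$ lose. For a wire $\omega$ leaving $e$, it follows that
$$d_\omega=\#\{\text{houses on }\omega\}-\#\{\text{losers of $e$ who list them}\}.\tag{4}$$
Every loser holds a house in $X$, whose adjusted price is at least $f$.

To prove (C1), suppose all wires entering $e$ are silent. For each of them, (4) shows that some loser who gives it rank 1 gets no house on it, and so stays. By Lemma 4.1(c), every house on the wire has adjusted price at least $f+\min\{b,\gamma\}\ge f+10\eta$.

Now suppose $k_e\ge1$. Some reference agent wins a prize $j$. Her own house is held by a buyer, so (1) and (3) give
$$q_j\le f+3\eta+5\eta+\eta=f+9\eta.$$
But some signal agent of $e$ loses, and Lemma 4.1(c) applied to her gives $q_j\ge f+10\eta$. This contradiction shows that $k_e=0$.

To prove (C2), suppose its hypothesis holds but $k_e<K_e$. Some reference agent loses, so by Lemma 4.1(c) every prize of $e$ has adjusted price at least $f+5\eta$. By (1) and (3), a signal agent whose house is held by a buyer can win only at an adjusted price of at most $f+4\eta$. So she loses, as does every signal agent who stays.

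By (4), each incoming wire $\omega$ has at least $\max\{d_\omega,0\}$ houses held by buyers or by their owners. Hence at least $K_e$ signal agents lose. This means $k_e\ge K_e$, a contradiction. $\square$

### 4.3 Equal cash

When $\varepsilon$ is small, we can obtain (3) from buyers who are indifferent among all houses in $X$ at nominal prices.

**Theorem 4.5.** *Fix $b\in(0,1)$ and $0\le\varepsilon\le\frac1{20}\min\{b,\frac{1-b}2\}$. Finding an $\varepsilon$-quasi-equilibrium is PPAD-hard even if every agent has cash exactly $b$ and all valuations lie in $[-22,1]$.*

*Proof.* Take $\eta=\min\{b,c\}/20$, so that $\varepsilon\le\eta$ and $10\eta\le\min\{b,\gamma\}$. The market consists of one district and a set $Y$ of $Z+1$ houses, whose owners are the buyers. Buyers give rank 0 to every house in $X\cup Y$. Sellers give rank 1 to every house in $Y$.

Nominal prices are $5\eta$ for reference houses, $b$ for prizes, and $0$ otherwise. All agents have cash $b$, so the slacks are as required. Take $\Lambda=1$, $C=3$ and $M=22$. Let $y=\min_Yp=\min_Yq$.

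First we show that nobody strays. Suppose $y>2C$. Then no straying agent holds a house in $Y$. As there are only $Z$ sellers, some buyer holds one, and Lemma 4.1(a) gives $\min_Xp>C$. By Lemma 4.2, all prices are then positive, a contradiction. So $y\le2C$. By Lemma 4.1, buyers and sellers do not stray, and they hold houses of price at most $3C$. Lemma 4.3 covers the contestants.

Next we verify (3) with $f=y-\varepsilon$. Some buyer $i$ holds a house $g\in Y$. A house $j\in X$ satisfies $q_j\ge q_g-\varepsilon$ if it is within her budget, and $q_j\ge q_i$ otherwise. In both cases $q_j\ge f$. The cheapest house in $Y$ is within every buyer's budget. So any $j\in X$ held by a buyer has $q_j\le y+\varepsilon\le f+3\eta$.

Finally, if a seller $i$ stayed, Lemmas 4.1(c) and 4.2 would give $y\ge q_i+10\eta\ge f+10\eta>y$. So Lemma 4.4 applies, and Theorems 3.1 and 3.2 complete the proof. $\square$

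### 4.4 Reaching the threshold

We now allow any $\varepsilon<c$. Let $N=\lceil2/\eta\rceil$. The market has $N$ districts, with house sets $X_r$ and $J_r$ for $r\in[N]$. It has further sets of houses $Y_0,\dots,Y_N$, of sizes
$$|Y_r|=(N-r)Z+1.$$

- For $r\in[N]$, the owners of $Y_{r-1}$ are the *buyers of district $r$*. They give rank 2 to all of $X_r$ and rank 1 to all of $Y_r$.
- The sellers are the owners of the prizes and the owner of the single house in $Y_N$. They give rank 1 to all of $Y_0$.
- Nominal prices are $rb$ on $X_r$ and $Y_r$, and $(r+1)b$ on $J_r$.
- Reference agents have cash $b+5\eta$. All other agents have cash $b$.

The contestants' slacks are as required. For houses of positive rank, buyers have slack $0$ and sellers have slack at least $b$. Take $\Lambda=N+1$, $C=N+3$ and $M=(3N+6)C$.

Put $G_r=X_r\cup J_r\cup Y_r$. The sizes are chosen to give two counting facts.

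**(N1)** Apart from straying agents, houses in $G_r$ can be held only by contestants and buyers of district $r$, or by staying owners of $J_r\cup Y_r$. These contestants and buyers number $|X_r|+|Y_{r-1}|=|G_r|$.

**(N2)** Apart from straying agents, houses in $Y_0$ can be held only by sellers or by staying owners. There are exactly $|Y_0|$ sellers.

The next three lemmas establish the three hypotheses of Lemma 4.4.

**Lemma 4.6.** *No agent strays.*

*Proof.* Call the $3N+1$ sets $X_r,J_r,Y_r$ *blocks*. At most $3N$ blocks have a positive minimum price. So there is a $z\in[1,1+3NC]$ such that no block has its minimum price in $(z,z+C]$. Note that $M>z+5C$.

Call a block, or a union of blocks, *expensive* if all its houses cost more than $z$. They then cost more than $z+C$. Lemmas 4.1 and 4.2 give three facts:

- No straying agent holds a house in an expensive block.
- If an agent holds a house in an expensive block, every house she lists costs more than $z$.
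- If $X_r$ is expensive, so is $J_r$.

Call $Y_t$ *vacated* if it is expensive and none of its owners stays. We claim the following for $t\ge1$.

> $(*)$ Suppose $Y_t$ is vacated, and that no owner of $J_t$ stays if $J_t$ is expensive. Then $G_t$ is expensive and $Y_{t-1}$ is vacated.

Indeed, the houses of $Y_t$ are held by buyers of district $t$, so $X_t$ and $J_t$ are expensive. By (N1), every buyer of district $t$ then holds a house in $G_t$. None of them stays, and their own houses cost more than $z$. This proves $(*)$.

Suppose that $Y_0$ is expensive. Some house has price $0$, so there is a first $r$ for which $G_r$ is not expensive. The set $H=Y_0\cup G_1\cup\dots\cup G_{r-1}$ is expensive and contains $Y_{r-1}$. Since $X_r$ or $Y_r$ is not expensive, no buyer of district $r$ stays.

Hence $H$ can be held only by sellers and by the contestants and buyers of districts before $r$. There are exactly $|H|$ such agents, so every seller holds a house in $H$. It follows that $Y_N$ is vacated and that no owner of $J_r,\dots,J_N$ stays. Applying $(*)$ for $t=N,\dots,r$ shows that $G_r$ is expensive, a contradiction.

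So $Y_0$ is not expensive, and no seller stays in an expensive block. If some $Y_t$ is expensive, take the largest such $t$. Its owners list a block that is not expensive, so $Y_t$ is vacated. Repeated use of $(*)$ makes $Y_0$ expensive, again a contradiction.

Thus every $Y_t$ contains a house of price at most $z$. By Lemma 4.1, buyers and sellers do not stray, and they hold houses of price at most $z+C$. Lemma 4.3 covers the contestants. $\square$

**Lemma 4.7.** *No buyer or seller stays.*

*Proof.* Suppose a buyer $i$ of district $r$ stays. By Lemma 4.1(c), adjusted prices on $X_r\cup Y_r$ are at least $q_i$. By Lemma 4.2, the same holds on $J_r$. Since $i$ holds no house in $G_r$, (N1) shows that some owner $i'$ of $J_r\cup Y_r$ stays. She is a seller or a buyer of district $r+1$, and $q_{i'}\ge q_i$. Repeating this argument, we reach a staying seller whose house has adjusted price at least $q_i$.

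Suppose a seller $i$ stays. By Lemma 4.1(c), adjusted prices on $Y_0$ are at least $q_i+\min\{b,\gamma\}>q_i$. By (N2), some owner of $Y_0$ stays.

So for every staying buyer or seller, there is another whose house has a strictly higher adjusted price. This is impossible in a finite market. $\square$

**Lemma 4.8.** *Some district satisfies (3).*

*Proof.* Let $h_r=\max_{j\in Y_r}q_j$. For $r\ge1$, a house attaining this maximum is held by a buyer $i$ of district $r$, by Lemmas 4.6 and 4.7. By (1), $q_i\ge h_r-\eta$. Lemma 4.1(c) then gives
$$q_j\ge\min\{q_i,\ h_r+\gamma\}\ge h_r-\eta\qquad\text{for all }j\in X_r.$$
Also by (1), every house in $X_r$ held by a buyer has adjusted price at most $h_{r-1}+\eta$. So (3) holds with $f=h_r-\eta$ whenever $h_{r-1}-h_r\le\eta$.

It remains to find such an $r$. The owner of $Y_N$ holds a house $g\in Y_0$ and gains at least $-\varepsilon$, so
$$q_g\le h_N+c+\varepsilon\le h_N+1.$$
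The most costly house in $Y_0$ is held by a seller, who values it equally with $g$. By (2), $h_0\le q_g+\max\{\varepsilon,\eta\}\le h_N+2$. The $N$ differences $h_{r-1}-h_r$ therefore sum to at most $2$, and one of them is at most $2/N\le\eta$. $\square$

**Theorem 4.9.** *Fix $b\in(0,1)$, $0\le\varepsilon<\frac{1-b}2$ and $0<\eta\le\frac1{10}\min\{b,\frac{1-b}2-\varepsilon\}$. Finding an $\varepsilon$-quasi-equilibrium with overdraft $\eta$ is PPAD-hard. This holds even if every agent has cash $b$ or $b+5\eta$, and all valuations come from a finite set depending only on $b$ and $\eta$.*

*Proof.* The market above can be built in polynomial time from a contest network, and $N$ and $M$ depend only on $\eta$. Given a solution, compute the state $(k_e)$ in every district and test (C1) and (C2). By Lemmas 4.4 and 4.6–4.8, some district passes the test. Now apply Theorems 3.1 and 3.2. $\square$

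Allowing an overdraft lets us carry the lower bound over to competitive equilibria and to continuous utilities.

**Corollary 4.10.** *For the markets of Theorem 4.9, a solution of the underlying PureCircuit instance can be recovered in polynomial time from either of the following:*

*(a) a competitive equilibrium, or any $\varepsilon$-quasi-equilibrium, after each agent's cash is increased by an arbitrary amount in $[0,\eta]$;*

*(b) prices and a permutation that put every agent within $\varepsilon$ of her best house, when hard budgets are replaced by costly borrowing, so that agent $i$'s utility from house $j$ and net payment $t$ is*
$$v_{ij}-t-\tfrac2\eta\max\{0,\ t-b_i\}.$$

*Proof.* Each is an $\varepsilon$-quasi-equilibrium with overdraft $\eta$ of the original market. This is immediate for (a). In (b), every agent's utility is at least $-\varepsilon$, which forces $t\le b_i+\eta$. Her utility is never more than her gain, and equals it on houses within budget. $\square$

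## 5 Membership of BudgetHousing in PPAD

We show that even exact quasi-equilibria can be found in PPAD. We soften the budgets, take an approximate fixed point of a price adjustment map, and round it. The rounding uses the link between supporting prices and shortest paths, as in Quinzii [1984] and Manjunath and Tamura [2026].

**Theorem 5.1.** *BudgetHousing is in PPAD.*

*Proof.* It suffices to treat $\varepsilon=0$. Let $D$ be a common denominator of the valuations and cash endowments, and set
$$V=\max\{1,\max_{i,j}|v_{ij}|\},\qquad\delta=\frac1{2nD},\qquad\tau=\frac1{2n^2},\qquad B=2V+3.$$
For $p\in[0,B]^n$, define
$$\tilde u_{ij}=u_{ij}(p)-\frac{V+1}{\delta}\max\{0,\ p_j-p_i-b_i\},\qquad\alpha_{ij}=\max\Big\{0,\ \delta+\tilde u_{ij}-\max_k\tilde u_{ik}\Big\}.$$
The fractional demands are $x_{ij}=\alpha_{ij}/\sum_k\alpha_{ik}$, where each denominator is at least $\delta$. The excess demands $\zeta_j=\sum_ix_{ij}-1$ sum to zero.

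Let $F(p)_j$ be $p_j+\zeta_j$ truncated to $[0,B]$. This map is computable in polynomial time and has a Lipschitz constant of polynomial bit length. Hence finding $p$ with $\|F(p)-p\|_\infty\le\tau$ is in PPAD. Fix such a $p$.

We first find an assignment. If $x_{ij}>0$, comparison with a cheapest house gives $p_j\le\min_kp_k+2V+\delta$. Now $\zeta_j>\tau$ implies that $j$ is demanded and $p_j\ge B-\tau$, while $\zeta_k<-\tau$ implies $p_k\le\tau$. These cannot both happen. So either all excess demands are at most $\tau$, or all are at least $-\tau$.

In both cases, $\sum_{j\in T}\zeta_j\le n\tau<1$ for every set $T$ of houses. If a set $S$ of agents demands only houses in $T$, then $|S|\le\sum_{j\in T}(1+\zeta_j)<|T|+1$. By Hall's theorem, there is a permutation $\pi$ with $x_{i\pi(i)}>0$ for all $i$, and bipartite matching finds it.

We next round the prices. Consider the following constraints on $p'$, for all $i$ and $j$:
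$$\begin{aligned}
p'_{\pi(i)}-p'_i&\le b_i,\\
p'_i-p'_j&\le-b_i&&\text{if }p_j-p_i\ge b_i,\\
p'_{\pi(i)}-p'_j&\le v_{i\pi(i)}-v_{ij}&&\text{if }p_j-p_i<b_i.
\end{aligned}$$
Any solution makes $(p',\pi)$ a $0$-quasi-equilibrium.

The vector $p$ violates each constraint by at most $\delta$. For the first, this follows from $\tilde u_{i\pi(i)}>\tilde u_{ii}-\delta=-\delta$. The second holds exactly. For the third, $u_{i\pi(i)}(p)\ge\tilde u_{i\pi(i)}>\tilde u_{ij}-\delta=u_{ij}(p)-\delta$.

Every simple cycle in the graph of these difference constraints thus has weight at least $-n\delta>-1/D$. Its weight is a multiple of $1/D$, so it is nonnegative. The system is therefore feasible, and a shortest-path computation solves it. $\square$

*Proof of Theorem 2.2.* Proposition 2.5 gives the algorithm, and Theorem 5.1 gives membership. Theorem 4.9 gives hardness for $b>0$. For $b=0$ and $\varepsilon<1/2$, apply Theorem 4.9 with any $b'\in(0,1-2\varepsilon)$. $\square$

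*Proof of Theorem 2.4.* If $b=0$, there is no money, and Top Trading Cycles with arbitrary tie-breaking finds a weak core allocation. For $b>0$, use the equivalence of Section 2.2. The case $b\ge1$ follows from Proposition 2.5 with parameter $1$. The case $0<b<1$ follows from Theorems 4.5 and 5.1. $\square$

## 6 Conclusion

A limit on cash is enough to make a quasilinear housing market PPAD-complete. With equal cash, hardness of the weak core covers the whole interval between the two classical markets. With cash at least $b$, the error $(1-b)/2$ is the best that can be guaranteed in polynomial time, unless all of PPAD is tractable.

We close with three questions. First, what is the threshold when cash is exactly equal? Our results place it between $\frac1{20}\min\{b,\frac{1-b}2\}$ and $\frac{1-b}2$. Second, what is the threshold when all valuations lie in $[0,1]$? Our tight construction uses negative valuations whose size grows as $\varepsilon$ approaches $(1-b)/2$. Third, how well can the weak core be approximated when transfers need not come from prices?

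## References

G. Aggarwal, S. Muthukrishnan, D. Pál and M. Pál. General auction mechanism for search advertising. *WWW*, 2009.

E. Batziou, M. Bichler and M. Fichtl. Core-stability in assignment markets with financially constrained buyers. arXiv:2205.06132, 2022.

A. Deligkas, J. Fearnley, A. Hollender and T. Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. *FOCS*, 2022. arXiv:2209.15149.

A. Deligkas, J. Fearnley, A. Hollender and T. Melissourgos. Constant inapproximability for Fisher markets. *EC*, 2024. arXiv:2605.10802.

K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing*, 39(6), 2010.

D. Gale. Equilibrium in a discrete exchange economy with money. *International Journal of Game Theory*, 13, 1984.

E. Lock, Z. Qiu and A. Teytelboym. The computational complexity of the housing market. arXiv:2402.08484, 2024.

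V. Manjunath and Y. Tamura. Indivisibilities and budget constraints: Generic existence of competitive equilibrium, and lessons along the way. arXiv:2612.28499, 2026.

C. H. Papadimitriou. On the complexity of the parity argument and other inefficient proofs of existence. *Journal of Computer and System Sciences*, 48(3), 1994.

M. Quinzii. Core and competitive equilibria with indivisibilities. *International Journal of Game Theory*, 13, 1984.

L. Shapley and H. Scarf. On cores and indivisibility. *Journal of Mathematical Economics*, 1(1), 1974.

L. Shapley and M. Shubik. The assignment game I: The core. *International Journal of Game Theory*, 1, 1971.
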